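\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\mc#1{\mathcal{#1}}
\def\E{\mathbb{E}}
\def\vol{\mathrm{vol}}
\def\Ent{\mathrm{Ent}}
\def\Remp{R_{\mathrm{emp}}}

\begin{document}

\title{Stability and Generalization of Deep Hypergraph Collaborative Networks on Sampled Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypergraph collaborative networks compute embeddings of vertices and hyperedges jointly. Ng, Wu and Yip showed that one layer generalizes when the hypergraph is fixed and only the labels are sampled. In applications the samples also create the hypergraph, so a deep network may overfit the structure itself. In this paper, we determine what depth costs in that setting. We first prove a square-root law of stability for $L$-layer networks with averaging filters and nonexpansive layers. If each of the $J$ incidences of a hypergraph is deleted with probability at most $\epsilon$, with arbitrary dependence, then every output moves by $O(\epsilon\sqrt{L\log J})$ in expectation. We deduce that a network with $p$ parameters, trained by any algorithm on one hypergraph built from $n$ samples, has generalization gap $\tilde O\big((p\sqrt{L}/n)^{1/2}\big)$ on a newly inserted vertex. Nothing is assumed about the distribution, the degrees, the hyperedge sizes or the spectral gap. The stability bound is optimal up to a constant. The generalization bound is optimal up to logarithms as soon as two types of vertices may use different weights.
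\end{abstract}

\section{Introduction}

Hypergraphs describe data in which one relation ties many objects together. In a coauthorship network, the vertices are papers and the papers of one author form a hyperedge. In a cocitation network, each reference list is a hyperedge. Hypergraph neural networks \cite{feng19,dong20} predict labels by repeatedly mixing features along such relations. The hypergraph collaborative network (HCoN) of Wu, Yan and Ng \cite{wu23} keeps embeddings of both vertices and hyperedges, and updates each family from both.

Ng, Wu and Yip \cite{ng23} proved that a single HCoN layer trained by stochastic gradient descent (SGD) is uniformly stable. They deduced a generalization bound, exponential in the number of iterations, and used it to explain why the incidence matrix should be normalized. They asked for an analysis of multilayer networks and of other optimizers. Their model is transductive: the hypergraph is given in advance, and a sample only reveals a label. For fixed weights, the training losses are then independent at every depth.

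In the examples above, however, the samples also build the hypergraph. A new paper enlarges the hyperedges of its authors and adds a reference list. After one or two layers, every training loss may depend on every sample. Moreover, a test vertex is evaluated with a filter that never occurred in training. A network can therefore overfit the hypergraph even if none of its weights is trained. Uniform stability cannot rule this out, because it fails in this setting: one survey that cites all the other papers may change every prediction by a constant.

In this paper, we ask how many independent samples one such hypergraph is worth to a network of depth $L$. The answer is about $n/\sqrt L$. For averaging filters and nonexpansive layers, the results are as follows.
\begin{enumerate}
\item \emph{Stability} (Theorem \ref{thm:stab}). On any hypergraph with $J$ incidences, deleting each incidence with probability at most $\epsilon$ moves any given output by $O(\epsilon\min\{L,\sqrt{L\log J}\})$ in expectation. The bound does not depend on the width.
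\item \emph{Generalization} (Theorem \ref{thm:gen}). For every distribution of the samples, the gap between the training loss and the loss on a newly inserted vertex is $\tilde O\big((p\sqrt L/n)^{1/2}\big)$, uniformly over the $p$ trainable parameters. It thus applies to SGD, momentum and Adam after any number of iterations, as long as the weights obey the norm constraints.
\item \emph{Optimality} (Proposition \ref{prop:path} and Theorem \ref{thm:lower}). The first bound is attained by a linear network of width one. The second is attained, up to logarithms, by empirical risk minimization over linear networks with two vertex types.
\end{enumerate}
The upper bounds extend to hyperedge labels and to the reconstruction error. They also extend to the symmetric normalization of \cite{ng23}, with an additional dependence on the vertex degree. We do not know whether the second bound is optimal when there is only one vertex type.

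Section \ref{sec:related} discusses earlier work. Section \ref{sec:model} sets up the network and the sampling model. Section \ref{sec:main} proves the upper bounds, Section \ref{sec:examples} gives the matching examples, and Section \ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

Bousquet and Elisseeff \cite{bousquet02} showed that uniform stability implies generalization, and Hardt {\it et al.} \cite{hardt16} applied this to SGD. Verma and Zhang \cite{verma19} treated one graph convolution layer, and \cite{ng23} extended their analysis to HCoNs. These two papers keep the structure fixed, as do the multilayer transductive bounds of \cite{esser21,tang23}. Wang {\it et al.} \cite{wang25} study deep networks trained on many independent hypergraphs. Their bounds for convolutional and set-based models contain powers of the maximum degree and hyperedge size that grow with $L$.

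Dependent vertices are considered in several recent works. The inductive bound of Vasileiou {\it et al.} \cite{vasileiou25} divides the sample size by the largest number of samples taken from one graph, so it requires many training graphs. PAC-Bayesian bounds for new vertices are given in \cite{pac25} for networks with one or two layers. The work closest to ours in aim is that of Keriven and Viegas \cite{keriven26}, on inductive vertex-level generalization from a single large graph. Another approach compares a network on a random graph with a continuous limit, assuming a regular kernel and a lower bound on the degrees \cite{keriven20}. We use no limit object, and our main concern is the exact dependence on the depth.

Perturbation bounds for graph networks usually add up the errors of the layers. This gives a factor $L$ in \cite{gama20}, and a factor $L^2$ in the mean square bound of \cite{gao21} for random edge deletions. We obtain $\sqrt L$ by combining two familiar telescoping quantities. One is the squared norm of a martingale. The other is the entropy of a random walk, whose increments control the variation of the heat kernel, as in \cite{erschler10,benjamini15}. The resulting scale $\sqrt{L\log J}$ is that of the Varopoulos--Carne bound \cite{carne85} on the displacement of a reversible walk. We are not aware of an earlier deletion bound of this order for nonlinear networks.

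To pass from stability to generalization, we view the training loss as a leave-one-out estimate for a local rule, in the sense of \cite{rogers78,devroye79}. We use Hoeffding's averaging over permutations \cite{hoeffding63}, which Celisse and Mary-Huard \cite{celisse18} applied to cross-validation. The inequality obtained has the same form as that of Feldman and Vondr\'ak \cite{feldman18}, who assume uniform stability. Our lower bound on the gap builds on the observation that parity defeats leave-one-out estimates \cite{kearns99}.

\section{Multilayer Hypergraph Networks}\label{sec:model}

\subsection{Hypergraphs}

Let $\mc G=(\mc V,\mc E)$ be a finite hypergraph with incidence matrix $H\in\{0,1\}^{\mc V\times\mc E}$. Hyperedges may be repeated or empty. An \emph{incidence} is a pair $(v,e)$ with $v\in e$. Let $D_V$ and $D_E$ be the diagonal matrices of vertex degrees and hyperedge sizes. A negative power of a zero degree is read as zero. The averaging filters are
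$$
A_V=D_V^{-1}H,\qquad A_E=D_E^{-1}H^{\top}.
$$
The features of the vertices and hyperedges are the rows of matrices $X_V$ and $X_E$. Each row has Euclidean norm at most $1$.

\subsection{The Hypergraph Collaborative Network Model}

Put $Z_V^{(0)}=X_V$ and $Z_E^{(0)}=X_E$. For $t=1,\dots,L$, let
\begin{align}
Z_V^{(t)}&=\sigma\big(A_VA_EZ_V^{(t-1)}Q_V^{(t)}+A_VZ_E^{(t-1)}Q_E^{(t)}\big),\label{eq:V}\\
Z_E^{(t)}&=\sigma\big(A_EA_VZ_E^{(t-1)}P_E^{(t)}+A_EZ_V^{(t-1)}P_V^{(t)}\big).\label{eq:E}
\end{align}
The widths are arbitrary. We write $\theta$ for the collection of weight matrices, and $f(x|\mc G,\theta)$ for the row of the last layer at a vertex or hyperedge $x$.

This is the layer of \cite{ng23} with averaging filters. In that paper, the four filters are $\tilde H\tilde H^{\top}$, $\tilde HD_E^{-1/2}$, $\tilde H^{\top}\tilde H$ and $\tilde H^{\top}D_V^{-1/2}$, in the same order, where $\tilde H=D_V^{-1/2}HD_E^{-1/2}$. We call that version \emph{symmetrically normalized} and treat it in Corollary \ref{cor:sym}.

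We also allow vertices and hyperedges to have finitely many \emph{types}, as in heterogeneous networks. Each weight matrix then has one copy per type, and row $x$ of \eqref{eq:V} or \eqref{eq:E} uses the copy for the type of $x$. We write $\|Q\|$ for the largest spectral norm among the copies. The ordinary HCoN has one type.

Fix $s_1,\dots,s_L>0$ and define the norm
$$
|\theta|=\max_{t}\frac1{s_t}\max\Big\{\|Q_V^{(t)}\|+\|Q_E^{(t)}\|,\ \|P_E^{(t)}\|+\|P_V^{(t)}\|\Big\}.
$$
The parameter set $\Theta$ is any subset of $\{|\theta|\le1\}$ that lies in an affine subspace of dimension $p$. Thus $p$ counts the free parameters after weights have been tied or frozen.

\subsection{The Activation Function}

The activation $\sigma$ acts entrywise, is $\alpha_\sigma$-Lipschitz, and satisfies $\sigma(0)=0$. No smoothness is needed, so ReLU is allowed. Put
$$
\Lambda_t=\prod_{r=1}^t\alpha_\sigma s_r,\qquad \Lambda_0=1,\qquad \Lambda=\Lambda_L .
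$$
Nonexpansive layers correspond to $\alpha_\sigma s_t=1$ for all $t$, in which case $\Lambda=1$.

\subsection{The Loss Function}

The loss $\ell(\hat y,y)$ takes values in $[0,1]$ and is $\alpha_\ell$-Lipschitz in $\hat y$ for the Euclidean norm. A final sigmoid or softmax can be included in $\ell$.

\subsection{Network Outputs at a Single Vertex}

It is convenient to work on an undirected graph with a finite node set $\Omega$ and symmetric weights $w_{xy}\ge0$. Write $d_x=\sum_yw_{xy}$ and $\vol=\sum_xd_x$. For an array $Y$ with rows indexed by $\Omega$, put
$$
(AY)_x=d_x^{-1}\sum_yw_{xy}Y_y .
$$
A hypergraph corresponds to $\Omega=\mc V\sqcup\mc E$ and $w_{ve}=w_{ev}=H_{ve}$, with all other weights zero.

Consider rules that assign an array $Z$ to every weight matrix $w$. We define the \emph{admissible rules of order $h$} recursively.
\begin{enumerate}
\item[(a)] A fixed array with rows in the unit ball has order $0$. A rule of order $h$ also has order $h+1$.
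\item[(b)] If $Y$ has order $h$, then so does $Z_x=\phi_x(Y_x)$, for any fixed $1$-Lipschitz maps $\phi_x$ with $\phi_x(0)=0$.
\item[(c)] A fixed convex combination of two rules of order $h$ has order $h$.
\item[(d)] If $Y$ has order $h$, then $AY$ has order $h+1$.
\end{enumerate}
All rows of an admissible array lie in the unit ball.

\begin{lemma}\label{lm:adm}
Let $|\theta|\le1$. The arrays $Z_V^{(t)}/\Lambda_t$ and $Z_E^{(t)}/\Lambda_t$, extended to $\Omega$ by zero rows, are admissible of order $2t$. If also $|\theta'|\le1$, then
\begin{equation}\label{eq:param}
\|f(x|\mc G,\theta)-f(x|\mc G,\theta')\|\le L\Lambda|\theta-\theta'| .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$. Write $Q_V^{(t)}=\beta s_t\bar Q_V$ and $Q_E^{(t)}=(1-\beta)s_t\bar Q_E$, with $\beta\in[0,1]$ and $\|\bar Q_V\|,\|\bar Q_E\|\le1$. Let $\bar Z=Z^{(t-1)}/\Lambda_{t-1}$. Then
$$
Z_V^{(t)}/\Lambda_t=\phi\big(\beta A^2\bar Z_V\bar Q_V+(1-\beta)A\bar Z_E\bar Q_E\big),\qquad \phi(z)=\sigma(s_t\Lambda_{t-1}z)/\Lambda_t .
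$$
The map $\phi$ and the multiplications by $\bar Q_V$ and $\bar Q_E$ are of kind (b). Hence the order increases by at most $2$. The hyperedge update is treated in the same way.

Let $\delta_t$ be the largest distance between corresponding rows of layer $t$ under $\theta$ and $\theta'$. Then $\delta_0=0$ and $\delta_t\le\alpha_\sigma s_t(\delta_{t-1}+\Lambda_{t-1}|\theta-\theta'|)$. This gives $\delta_t\le t\Lambda_t|\theta-\theta'|$.
\end{proof}

\subsection{The Sampling Model and the Training Algorithm}\label{sec:sampling}

Fix a pool $\mc E_0$ of $M_0$ hyperedges, each with a feature vector and a type. These play the role of authors. Let $z_1,z_2,\dots$ be i.i.d.\ samples from a distribution $\mc D$. Sample $i$ brings a vertex $v_i$ and a hyperedge $e_i$, which plays the role of a reference list. The value $z_i$ determines their features and types, the label $y_i$, and the set of pool hyperedges that contain $v_i$. Finally,
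$$
v_i\in e_j\quad\Longleftrightarrow\quad \xi_{ij}<\rho(z_i,z_j),
$$
where $\rho$ is any measurable function with values in $[0,1]$. The $\xi_{ij}$ are uniform on $[0,1)$, and independent of each other and of the samples. The pool, $\mc D$ and $\rho$ may all depend on $n$. Thus the hypergraph may be sparse or dense, disconnected, or dominated by hubs.

For a finite index set $I$, let $\mc G_I$ have vertices $\{v_i:i\in I\}$ and hyperedges $\mc E_0\cup\{e_i:i\in I\}$. Let $\mc F_I$ be the $\sigma$-field generated by $z_i$ and $\xi_{ij}$ for $i,j\in I$. The training set $\mc S$ consists of these data for $I=[n]=\{1,\dots,n\}$.

The training algorithm is any procedure that selects $\theta\in\Theta$ from $\mc S$. At test time, sample $n+1$ is inserted and the network is evaluated at $v_{n+1}$ on $\mc G_{[n+1]}$.

\section{Main Results}\label{sec:main}

We first bound the response of the network to random deletions. We then apply this bound to the deletion of a random sample.

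\subsection{Stability}

Fix $w$ with $\vol>0$. Let $w'$ be a random symmetric matrix such that
\begin{equation}\label{eq:del}
0\le w'_{xy}\le w_{xy},\qquad \E[w_{xy}-w'_{xy}]\le\epsilon w_{xy}\qquad\text{for all }x,y.
\end{equation}
No independence is assumed. In this subsection, a prime marks a quantity computed from $w'$.

A \emph{density} is a function $u\ge0$ on $\Omega$ with $\sum_xd_xu_x=1$. Since $w$ is symmetric, $Au$ is again a density. For an admissible $Z$, define
\begin{align*}
\Delta(Z,u)&=\E\sum_xd'_xu_x\|Z'_x-Z_x\|,\\
\Ent(u)&=\sum_xd_xu_x\ln(\vol\cdot u_x),\\
\Psi(Z,u)&=\Ent(u)+\sum_xd_xu_x\big(1-\|Z_x\|^2\big).
\end{align*}
The quantity $\Ent(u)$ is the relative entropy of $(d_xu_x)$ with respect to $(d_x/\vol)$. Hence $\Psi\ge0$.

The error $\Delta$ is weighted by the \emph{perturbed} degrees, while $\Psi$ depends only on the original graph. With this choice, the error created by an averaging step is controlled by the increase of $\Psi$.

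\begin{lemma}\label{lm:step}
Let $Y$ be admissible and let $u$ be a density. Put $Z=AY$ and $\bar u=Au$. Then $\Psi(Z,u)\ge\Psi(Y,\bar u)$, and
$$
\Delta(Z,u)\le\Delta(Y,\bar u)+\epsilon\min\Big\{3,\ \sqrt{3\big(\Psi(Z,u)-\Psi(Y,\bar u)\big)}\Big\}.
$$
\end{lemma}

\begin{proof}
Let $r=w-w'$. We have $\sum_yw_{xy}(Y_y-Z_x)=0$ and $\sum_xw_{xy}(u_x-\bar u_y)=0$. Therefore
\begin{align}
d'_x(Z'_x-Z_x)&=\sum_yw'_{xy}(Y'_y-Y_y)-\sum_yr_{xy}(Y_y-Z_x),\label{eq:id1}\\
\sum_xw'_{xy}u_x&=d'_y\bar u_y+\sum_xr_{xy}(\bar u_y-u_x).\label{eq:id2}
\end{align}
Both identities remain true at nodes of degree zero. Take norms in \eqref{eq:id1}, multiply by $u_x$, and sum over $x$. By \eqref{eq:id2} and $\|Y'_y-Y_y\|\le2$,
$$
\sum_xd'_xu_x\|Z'_x-Z_x\|\le\sum_yd'_y\bar u_y\|Y'_y-Y_y\|+\sum_{x,y}r_{xy}\Big[2(\bar u_y-u_x)_++u_x\|Y_y-Z_x\|\Big].
$$
The bracket is nonnegative and is not random. Hence \eqref{eq:del} gives
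$$
\Delta(Z,u)\le\Delta(Y,\bar u)+\epsilon(T_1+T_2),
$$
where
$$
T_1=2\sum_{x,y}w_{xy}(\bar u_y-u_x)_+,\qquad T_2=\sum_{x,y}w_{xy}u_x\|Y_y-Z_x\| .
$$

Both $(w_{xy}u_x)$ and $(w_{xy}\bar u_y)$ are probability distributions on pairs $(x,y)$, and $T_1$ is their $\ell_1$ distance. Thus $T_1\le2$. By Pinsker's inequality and the identity $\sum_xw_{xy}u_x=d_y\bar u_y$,
$$
\tfrac12T_1^2\le\sum_{x,y}w_{xy}u_x\ln\frac{u_x}{\bar u_y}=\Ent(u)-\Ent(\bar u).
$$
By Jensen's inequality, and because $Z_x$ is the weighted mean of the $Y_y$,
$$
T_2^2\le\sum_{x,y}w_{xy}u_x\|Y_y-Z_x\|^2=\sum_yd_y\bar u_y\|Y_y\|^2-\sum_xd_xu_x\|Z_x\|^2\le1 .
$$
It follows that $T_1+T_2\le3$. Adding the two estimates also gives
$$
\tfrac13(T_1+T_2)^2\le\tfrac12T_1^2+T_2^2\le\Psi(Z,u)-\Psi(Y,\bar u).
$$
\end{proof}

\begin{lemma}\label{lm:ind}
If $Z$ is admissible of order $h$, then every density $u$ satisfies
\begin{equation}\label{eq:ind}
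\Delta(Z,u)\le\epsilon\min\big\{3h,\ \sqrt{3h\Psi(Z,u)}\big\}.
\end{equation}
Consequently, at every node with $d_x>0$,
\begin{equation}\label{eq:point}
\E\|Z'_x-Z_x\|\le\epsilon\Big(2+\min\Big\{3h,\ \sqrt{3h\big(1+\ln(\vol/d_x)\big)}\Big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:ind} for all $u$ at once, by induction along (a)--(d). A fixed array has $\Delta=0$, and the bound increases with $h$. Operation (b) does not increase $\Delta$. It does not increase the row norms, so it does not decrease $\Psi$. For (c), note that $\Delta$ is convex in $Z$ and $\sqrt\Psi$ is concave in $Z$.

For (d), let $Z=AY$ with $Y$ of order $h$. The linear bound follows directly from Lemma \ref{lm:step}. By the same lemma and the Cauchy--Schwarz inequality,
$$
\frac{\Delta(Z,u)}{\sqrt3}\le\epsilon\sqrt{h\Psi(Y,\bar u)}+\epsilon\sqrt{\Psi(Z,u)-\Psi(Y,\bar u)}\le\epsilon\sqrt{(h+1)\Psi(Z,u)} .
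$$

To obtain \eqref{eq:point}, let $u$ equal $1/d_x$ at $x$ and zero elsewhere. Then $\Psi(Z,u)\le1+\ln(\vol/d_x)$, and
$$
\E\|Z'_x-Z_x\|\le\E\Big[\frac{d'_x}{d_x}\|Z'_x-Z_x\|+2\Big(1-\frac{d'_x}{d_x}\Big)\Big]\le\Delta(Z,u)+2\epsilon .
$$
\end{proof}

For $J\ge1$, define
\begin{equation}\label{eq:K}
K(L,J)=2+\min\big\{6L,\ \sqrt{6L\ln(6J)}\big\}.
\end{equation}

\begin{theorem}[Stability]\label{thm:stab}
Let $\mc G$ have at most $J$ incidences. Let $\mc G'$ be obtained by deleting a random set of incidences that contains each incidence with probability at most $\epsilon$. Then, for all $|\theta|\le1$ and every vertex or hyperedge $x$,
$$
\E\|f(x|\mc G,\theta)-f(x|\mc G',\theta)\|\le\epsilon\Lambda K(L,J).
$$
\end{theorem}

\begin{proof}
If $d_x=0$, both outputs vanish. Otherwise $1+\ln(\vol/d_x)\le1+\ln(2J)\le\ln(6J)$. Apply Lemma \ref{lm:adm} and \eqref{eq:point} with $h=2L$.
\end{proof}

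When $\Lambda=1$, the outputs therefore tolerate any deletion rate well below $1/\sqrt{L\log J}$. This includes rates far above $1/L$, at which almost every long path through the network may be broken.

\subsection{Generalization Gap}

The training error and the test error are
\begin{align*}
\Remp(\mc S,\theta)&=\frac1n\sum_{i=1}^n\ell\big(f(v_i|\mc G_{[n]},\theta),y_i\big),\\
R(\mc S,\theta)&=\E\Big[\ell\big(f(v_{n+1}|\mc G_{[n+1]},\theta),y_{n+1}\big)\,\Big|\,\mc F_{[n]}\Big].
\end{align*}
Let $J_n=(n+1)(n+1+M_0)$, which bounds the number of incidences of $\mc G_{[n+1]}$, and put
\begin{equation}\label{eq:kappa}
\kappa=2\alpha_\ell\Lambda K(L,J_n).
\end{equation}
For fixed $\theta$ and $i\notin I$, write $a(i,I)=\ell(f(v_i|\mc G_{I\cup\{i\}},\theta),y_i)$.

\begin{lemma}[Loss perturbation]\label{lm:loss}
If $1\le k=|I|\le n$ and $i\notin I$, then
\begin{equation}\label{eq:avg}
\frac1k\sum_{j\in I}\big|a(i,I)-a(i,I\setminus\{j\})\big|\le\frac\kappa k .
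\end{equation}
\end{lemma}

\begin{proof}
Choose $j\in I$ uniformly and delete all incidences of $v_j$ and $e_j$. Isolated nodes do not affect other nodes, so the output at $v_i$ is the same as if sample $j$ were absent. Each incidence involves at most two samples, so it is deleted with probability at most $2/k$. Apply Theorem \ref{thm:stab}.
\end{proof}

A single term of \eqref{eq:avg} can be of order one, so McDiarmid's inequality is not useful here. We use the following classical fact instead.

\begin{proposition}[Hoeffding--Azuma inequality \cite{hoeffding63,azuma67}]\label{prop:azuma}
Let $\mc H_0\subset\dots\subset\mc H_m$ be $\sigma$-fields. For $0\le s<m$, let $\zeta_s$ be $\mc H_{s+1}$-measurable with values in a fixed interval of length $2$. Then $M=\frac1m\sum_s(\zeta_s-\E[\zeta_s|\mc H_s])$ satisfies $\E e^{\lambda M}\le e^{\lambda^2/(2m)}$ for all real $\lambda$.
\end{proposition}

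\begin{lemma}\label{lm:conc}
For each fixed $\theta$ there is a random variable $U$ such that, for all real $\lambda$,
$$
|\Remp(\mc S,\theta)-R(\mc S,\theta)-U|\le\frac\kappa n,\qquad \E e^{\lambda U}\le\exp\frac{(2\kappa+1)\lambda^2}{2n}.
$$
\end{lemma}

\begin{proof}
Let $R(I)=\E[a(i,I)|\mc F_I]$, which does not depend on the choice of $i\notin I$. By independence,
\begin{equation}\label{eq:cond}
\E[a(i,I)|\mc F_{I'}]=R(I)\qquad\text{whenever }I\subset I'\text{ and }i\notin I' .
\end{equation}
For $0\le k<n$, let $U_k$ be the average of $a(i,I)-R(I)$ over all $I\subset[n]$ of size $k$ and all $i\in[n]\setminus I$. We take
$$
U=U_{n-1}=\Remp(\mc S,\theta)-\frac1n\sum_{j=1}^nR([n]\setminus\{j\}).
$$
For $|I|=k\ge1$, put
$$
b(i,I)=a(i,I)-\frac1k\sum_{j\in I}a(i,I\setminus\{j\}).
$$
By \eqref{eq:avg}, $|b(i,I)|\le\kappa/k$. Taking the conditional expectation of $b(n+1,[n])$ given $\mc F_{[n]}$ proves the first assertion.

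Let $m$ be the largest integer in $[1,n]$ with $2\kappa(m-1)\le n-1$. Either $m=n$ or $2\kappa m>n-1$, so $m\ge n/(2\kappa+1)$. Fix a permutation $\pi$ of $[n]$ and put $I_k=\{\pi(1),\dots,\pi(k)\}$. For $0\le s<m$ and $k=n-m+s$, define
$$
\zeta_s=a(\pi(k+1),I_k)+s\,b(\pi(k+1),I_k),\qquad \mc H_s=\mc F_{I_k},
$$
where the term with $b$ is omitted for $s=0$. Let $\mc H_m=\mc F_{[n]}$. For $s\ge1$, we have $s/k\le(m-1)/(n-1)$, and hence $|sb|\le1/2$. Thus $\zeta_s\in[-1/2,3/2]$, and Proposition \ref{prop:azuma} applies to the corresponding variable $M_\pi$.

Now average over $\pi$. The average of $a-\E[a|\mc H_s]$ is $U_k$. By \eqref{eq:cond}, the average of $b-\E[b|\mc H_s]$ is $U_k-U_{k-1}$. Therefore
$$
\frac1{n!}\sum_\pi M_\pi=\frac1m\sum_{s=0}^{m-1}\big[(s+1)U_{n-m+s}-sU_{n-m+s-1}\big]=U_{n-1}.
$$
By Jensen's inequality, $\E e^{\lambda U}\le e^{\lambda^2/(2m)}$.
\end{proof}

\begin{theorem}[Generalization Gap]\label{thm:gen}
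Consider an $L$-layer HCoN and any sampling model of Section \ref{sec:sampling}. Let $\kappa$ be given by \eqref{eq:kappa}, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy
$$
|R(\mc S,\theta)-\Remp(\mc S,\theta)|\le\frac{2\kappa}n+\sqrt{\frac{4\kappa+2}n\Big(p\ln(5nL)+\ln\frac2\delta\Big)} .
$$
\item[(ii)] Fix a distribution $\mu_0$ on $\Theta$. With probability at least $1-\delta$, all distributions $\mu$ on $\Theta$ satisfy
$$
\E_{\theta\sim\mu}|R(\mc S,\theta)-\Remp(\mc S,\theta)|\le\frac\kappa n+2\sqrt{\frac{2\kappa+1}n\Big(\mathrm{KL}(\mu\|\mu_0)+\ln\frac2\delta\Big)} .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu=(2\kappa+1)/n$, and let $U_\theta$ be the variable of Lemma \ref{lm:conc}. Chernoff's bound gives $\Pr(|U_\theta|>x)\le2e^{-x^2/(2\nu)}$.

For (i), let $\eta=1/(nL)$. The set $\Theta$ lies in a $p$-dimensional ball of radius $2$ for the norm $|\cdot|$. By comparing volumes, it contains an $\eta$-net of size at most $(1+4/\eta)^p\le(5nL)^p$. Take a union bound over this net. By \eqref{eq:param}, moving to the nearest net point changes the gap by at most $2\alpha_\ell\Lambda/n\le\kappa/n$.

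For (ii), integrate the bound of Lemma \ref{lm:conc} over a centered Gaussian $\lambda$ of variance $1/(2\nu)$. This gives $\E e^{U_\theta^2/(4\nu)}\le\sqrt2$. By Markov's inequality, $\E_{\theta\sim\mu_0}e^{U_\theta^2/(4\nu)}\le2/\delta$ with probability at least $1-\delta$. On this event, the variational formula for relative entropy gives
$$
\E_{\theta\sim\mu}U_\theta^2\le4\nu\big(\mathrm{KL}(\mu\|\mu_0)+\ln(2/\delta)\big).
$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

These are the usual parameter-counting and PAC-Bayesian bounds for independent data, with $n$ replaced by a multiple of $n/(2\kappa+1)$. If $\alpha_\ell\Lambda=O(1)$ and $M_0$ is polynomial in $n$, then for fixed $\delta$ the gap is
$$
O\left(\sqrt{\frac{p\ln(nL)\,\sqrt{L\ln n}}{n}}\right).
$$
The linear term in \eqref{eq:K} gives a bound that does not depend on $M_0$ at all. For general weights, $\Lambda$ may be exponential in $L$, but the leading term of the gap contains only its square root. When the weights are not tied, $p$ also grows with $L$, just as it does for independent data.

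The HCoN of \cite{wu23} also uses hyperedge labels and a reconstruction error. The same bounds hold for these.

\begin{corollary}[Hyperedge labels and reconstruction]\label{cor:rec}
Theorem \ref{thm:gen} holds unchanged if the loss of sample $i$ is evaluated at $e_i$ instead of $v_i$. It holds with $2\kappa+1$ in place of $\kappa$ if the loss of sample $i$ on $\mc G=(\mc V,\mc E)$ is
$$
\frac1{|\mc E|}\sum_{e\in\mc E}\ell_{\mathrm{rec}}\big(f(v_i|\mc G,\theta),f(e|\mc G,\theta),H_{v_ie}\big),
$$
where $\ell_{\mathrm{rec}}$ takes values in $[0,1]$ and is $\alpha_\ell$-Lipschitz in each of its first two arguments.
\end{corollary}

\begin{proof}
Theorem \ref{thm:stab} applies at hyperedges, which gives the first claim. For the second, delete sample $j$ in two steps. First isolate $v_j$ and $e_j$, keeping the third arguments of $\ell_{\mathrm{rec}}$ fixed. On average over $j$, each term changes by at most $2\kappa/k$. Then drop the term $e=e_j$, which changes the mean by at most $1/|\mc E|\le1/k$. Thus \eqref{eq:avg} holds with $2\kappa+1$. The net error is at most $4\alpha_\ell\Lambda/n\le\kappa/n$, and the rest of the proof is unchanged.
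\end{proof}

We now return to the filters of \cite{ng23}. Put $\tilde K(L,J)=K(L,J)$ if $\sigma$ is positively homogeneous, as ReLU is, and $\tilde K(L,J)=2+6L$ otherwise.

\begin{corollary}[Symmetric normalization]\label{cor:sym}
For the symmetrically normalized HCoN, Theorem \ref{thm:stab} holds with the bound $2\epsilon\Lambda\sqrt{d_x}\,\tilde K(L,J)$. If the vertex degrees of $\mc G_{[n+1]}$ are almost surely at most $d$, then Theorem \ref{thm:gen} holds with $\kappa=4\alpha_\ell\Lambda\sqrt d\,\tilde K(L,J_n)$. No bound on the hyperedge sizes is needed.
\end{corollary}

\begin{proof}
Put $Y^{(t)}_x=d_x^{-1/2}Z^{(t)}_x$. The vertex update becomes
$$
Y_V^{(t)}=D_V^{-1/2}\sigma\Big(D_V^{1/2}\big[A_VA_EY_V^{(t-1)}Q_V^{(t)}+A_VD_E^{-1/2}Y_E^{(t-1)}Q_E^{(t)}\big]\Big),
$$
and the hyperedge update is analogous. We add to (a)--(d) the operation $(BY)_x=d_x^{-1/2}Y_x$, which raises the order by one.

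The degrees are integers. The quantity $d'_x\big((d'_x)^{-1/2}-d_x^{-1/2}\big)$ vanishes unless $1\le d'_x<d_x$. In that case $d_x\ge2$, and the quantity is at most
$$
\frac{d_x-d'_x}{2\sqrt{d_x}}\le(d_x-d'_x)\sqrt{1-1/d_x}.
$$
By Jensen's inequality, it follows that
\begin{align*}
\Delta(BY,u)-\Delta(Y,u)&\le\epsilon\sum_xd_xu_x\sqrt{1-1/d_x}\,\|Y_x\|\\
&\le\epsilon\min\big\{1,\sqrt{\Psi(BY,u)-\Psi(Y,u)}\big\}.
\end{align*}
So Lemma \ref{lm:ind} remains true with this operation.

If $\sigma$ is positively homogeneous, the outer degree factors cancel. As in Lemma \ref{lm:adm}, $Y^{(L)}/\Lambda$ then has order $2L+1$. The output is $\sqrt{d_x}\,Y_x^{(L)}$, and $\E[\sqrt{d_x}-\sqrt{d'_x}]\le\epsilon\sqrt{d_x}$. By \eqref{eq:point}, its expected change is at most
$$
\epsilon\Lambda\sqrt{d_x}\Big(3+\min\big\{6L+3,\sqrt{(6L+3)\ln(6J)}\big\}\Big)\le2\epsilon\Lambda\sqrt{d_x}\,K(L,J).
$$

For general $\sigma$, the map $\phi$ of Lemma \ref{lm:adm} is replaced at node $x$ by $z\mapsto d_x^{-1/2}\phi(d_x^{1/2}z)$. This map is $1$-Lipschitz and fixes $0$. Replacing $d_x$ by $d'_x\ge1$ changes it on the unit ball by at most $2(1-\sqrt{d'_x/d_x})\le2(1-d'_x/d_x)$. So it adds at most $2\epsilon$ to $\Delta$ in each layer. The linear bounds now give $\Delta\le(1+8L)\epsilon$. The expected change of the output is therefore at most $(4+8L)\epsilon\Lambda\sqrt{d_x}$.

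Finally, \eqref{eq:param} holds for $Y^{(L)}$ by the same induction. It therefore holds for the output with an extra factor $\sqrt{d_x}$. The proof of Theorem \ref{thm:gen} now applies with the stated $\kappa$.
\end{proof}

Setting $Q_E^{(t)}=0$ gives the same guarantees for deep hypergraph convolution networks \cite{feng19}. Moreover, Lemma \ref{lm:ind} holds on every undirected graph. It thus also covers graph networks with mean aggregation, including those with residual connections.

\section{Examples}\label{sec:examples}

We use explicit constructions to show which features of the bounds are necessary. In the first two, $\sigma$ is the identity, $\Lambda=1$, and only the matrices $Q_V^{(t)}$ are nonzero.

\subsection{Effect of the Number of Incidences}

\begin{proposition}\label{prop:path}
Let $L$ and $b$ be positive integers with $\log_2L\le b\le L/16$. There are a hypergraph with at most $2^{2b+1}$ incidences, a vertex $v_0$, an HCoN of width one with one type and $\Lambda=1$, and a random deletion with some rate $\epsilon>0$, such that
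$$
\E|f(v_0|\mc G,\theta)-f(v_0|\mc G',\theta)|\ge\epsilon\sqrt{Lb}/32 .
$$
\end{proposition}

\begin{proof}
Let $a=\lfloor\sqrt{L/(16b)}\rfloor$ and $k=ab$, so that $k\ge\sqrt{Lb}/8$. Take vertices $v_0,\dots,v_k$. For $1\le i\le k$, include $c_i=2^{\lceil i/a\rceil}$ copies of the hyperedge $\{v_{i-1},v_i\}$. Include also $Lc_k$ copies of $\{v_k\}$. Since $\sum_{l\le i}c_l\le2ac_i$, there are at most $(4a+L)2^b\le2^{2b+1}$ incidences.

Give $v_k$ the feature $1$ and the other vertices the feature $0$, and let $Q_V^{(t)}=1$. The output at $v_0$ is the probability that the walk with transition matrix $A_VA_E$, started at $v_0$, is at $v_k$ after $L$ steps. This walk is a birth-and-death chain whose stationary weights are the degrees. The expected passage time from $v_{i-1}$ to $v_i$ is therefore
$$
\frac{\sum_{l<i}d_{v_l}}{c_i/2}\le8a .
$$
The expected time to reach $v_k$ is at most $8a^2b\le L/2$. So the walk arrives within $L$ steps with probability at least $1/2$. It then leaves with probability at most $1/(2L)$ per step. Hence the output is at least $1/4$.

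Delete all incidences of a uniformly chosen vertex among $v_1,\dots,v_k$. Then $\epsilon=1/k$ and the output becomes $0$. The change is at least $1/4=\epsilon k/4$.
\end{proof}

Since $K(L,2^{2b+1})=O(\sqrt{Lb})$, Theorem \ref{thm:stab} is optimal up to an absolute constant, for $J$ ranging from polynomial to exponential in $L$.

\subsection{Effect of the Depth}

The next example shows how a nonexpansive network can overfit a hypergraph. It accumulates many small rotations, and in this way detects one additional vertex in a hyperedge of size about $\sqrt L$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge1$, $L\ge C$ and $n\ge Cp$. Then there are a sampling model with $M_0\le n$, a loss with $\alpha_\ell=1/2$, and a $p$-parameter family of linear $L$-layer HCoNs with two vertex types and $\Lambda=1$, such that every minimizer $\hat\theta$ of the training error satisfies
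$$
\E\big[R(\mc S,\hat\theta)-\Remp(\mc S,\hat\theta)\big]\ge c\min\left\{1,\sqrt{\frac{p\sqrt L}n}\right\}.
$$
Every vertex has degree one, and the result holds for both normalizations.
\end{theorem}

\begin{proof}
\emph{The model.} Put
$$
T=L-1,\qquad q=\Big\lceil\frac n{p\sqrt T}\Big\rceil,\qquad m=pq,\qquad k=\frac nm .
$$
Then $\frac12\min\{\sqrt T,n/p\}\le k\le\sqrt T$. We can thus make $k$ as large as needed by choosing $C$ large.

Let $\rho=0$. The pool consists of $m$ hyperedges, divided into groups $\mc E_1,\dots,\mc E_p$ of size $q$. Each pool hyperedge $e$ has a sign $\chi_e$, to be fixed later. A sample joins one uniformly chosen pool hyperedge $e$ and has an independent uniform type $\tau\in\{\pm1\}$. If $e\in\mc E_r$, its feature is the basis vector $\mathbf e_r$ of $\mathbb C^p\cong\mathbb R^{2p}$, and its label is $\chi_e\mathbf e_r\in\mathbb R^p$. The loss is $(1-\langle\hat y,y\rangle)/2$, clipped to $[0,1]$. Since $D_V$ is the identity, $A_VA_E=\tilde H\tilde H^{\top}$, and the two normalizations agree.

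\emph{The network.} Let $\omega=\arctan(\pi k/T)$. In layers $1,\dots,T$, a vertex of type $\tau$ multiplies the mean of its hyperedge by $e^{\mathrm i\tau\omega}$. The last layer takes the real part of the mean and applies $\mathrm{diag}(\theta_1,\dots,\theta_p)$, where $\theta\in[-1,1]^p$ is trainable.

Suppose that $e\in\mc E_r$ has $N\ge1$ members, whose types sum to $\Sigma$. Each hidden layer multiplies the mean of $e$ by $\cos\omega+\mathrm i(\Sigma/N)\sin\omega$. So each member has output $\theta_rF(N,\Sigma)\mathbf e_r$, where
$$
F(N,\Sigma)=\gamma\,\mathrm{Re}\Big(1+\frac{\mathrm ix}T\Big)^T,\qquad x=\frac{\pi k\Sigma}N,\qquad\gamma=\cos^T\omega .
$$
We have $|F|\le1$ and $\gamma\ge e^{-\pi^2k^2/(2T)}\ge e^{-\pi^2/2}$. Set $F(0,0)=0$.

Let $N_e$ and $\Sigma_e$ be the values in the training hypergraph, and put
$$
G_e=\frac{N_e}kF(N_e,\Sigma_e),\qquad G_e^+=\frac12\sum_{\tau=\pm1}F(N_e+1,\Sigma_e+\tau).
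$$
Then
\begin{equation}\label{eq:risks}
\Remp=\frac12-\frac1{2m}\sum_r\theta_r\sum_{e\in\mc E_r}\chi_eG_e,\qquad
R=\frac12-\frac1{2m}\sum_r\theta_r\sum_{e\in\mc E_r}\chi_eG_e^+ .
\end{equation}

\emph{One hyperedge.} We drop the index $e$. We claim that, as $k\to\infty$ and uniformly in the other parameters,
\begin{equation}\label{eq:claim}
\E(G+G^+)^2=o(1),\qquad \E|G|\ge\frac\gamma{30}-o(1).
\end{equation}
The variable $N$ is binomial with mean $k$ and variance at most $k$, and $\E\Sigma^2=k$. In particular, $\E(G-F(N,\Sigma))^2\le1/k$. It suffices to prove \eqref{eq:claim} with $F(N,\Sigma)$ in place of $G$.

With probability at least $1-2k^{-1/3}$, both $|N-k|$ and $|\Sigma|$ are at most $k^{2/3}$. On this event, $x=O(k^{2/3})$. Since $T\ge k^2$ and $T\ln(1+\mathrm ix/T)=\mathrm ix+O(x^2/T)$, we obtain
$$
F(N,\Sigma)=\gamma\cos x+O(k^{-2/3}).
$$
Inserting a vertex of type $\tau$ changes $x$ by
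$$
\frac{\pi k(\tau N-\Sigma)}{N(N+1)}=\tau\pi+O(k^{-1/3}).
$$
Hence $G^+=-\gamma\cos x+O(k^{-1/3})$ on the same event. As $|F+G^+|\le2$ always, the first part of \eqref{eq:claim} follows.

By Chebyshev's inequality, $|N-k|\le2\sqrt k$ with probability at least $3/4$. Given such an $N$, the central limit theorem shows that $|\Sigma|\le\sqrt N/8$ with probability at least $0.09$, for large $k$. When both events occur and $k$ is large,
$$
|x-\pi\Sigma|=\frac{\pi|\Sigma||k-N|}N\le\frac\pi4\sqrt{\frac kN}\le\frac\pi3 .
$$
Since $\Sigma$ is an integer, $|\cos x|\ge1/2$. As $\frac34\cdot0.09\cdot\frac12>\frac1{30}$, this proves the second part.

\emph{The gap.} By \eqref{eq:risks}, a minimizer of $\Remp$ satisfies $\hat\theta_r\sum_{e\in\mc E_r}\chi_eG_e=|\sum_{e\in\mc E_r}\chi_eG_e|$ for each $r$. Writing $G_e-G_e^+=2G_e-(G_e+G_e^+)$, we get
$$
R-\Remp\ge\frac1{2m}\sum_r\left(2\Big|\sum_{e\in\mc E_r}\chi_eG_e\Big|-\Big|\sum_{e\in\mc E_r}\chi_e(G_e+G_e^+)\Big|\right).
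$$
Let the $\chi_e$ be independent uniform signs. The variables $G_e$ and $G_e^+$ do not depend on them. By Khintchine's inequality and the Cauchy--Schwarz inequality,
$$
\E_\chi\Big|\sum_{e\in\mc E_r}\chi_eG_e\Big|\ge\Big(\frac12\sum_{e\in\mc E_r}G_e^2\Big)^{1/2}\ge\frac1{\sqrt{2q}}\sum_{e\in\mc E_r}|G_e| .
$$
The second absolute value has expectation at most $(q\,\E(G+G^+)^2)^{1/2}$. By \eqref{eq:claim}, the lower bound on $R-\Remp$ therefore has expectation at least
$$
\frac1{2\sqrt q}\Big(\sqrt2\,\E|G|-\sqrt{\E(G+G^+)^2}\Big)\ge\frac{\gamma}{60\sqrt q}
$$
for large $k$. Fix signs that achieve at least this average. The result follows from $q\le2\max\{1,n/(p\sqrt T)\}$.
\end{proof}

The effect is absent from the transductive model. Suppose that the hypergraph is fixed and $n$ labeled vertices are drawn independently from it. If $\pi_r$ is the probability of group $r$, the same networks have expected uniform gap at most $\frac12\sum_r\sqrt{\pi_r/n}\le\frac12\sqrt{p/n}$, at every depth. When the samples build the hypergraph, one trainable parameter and depth $n^2$ already produce a constant gap.

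\subsection{Effect of Incidence Matrix Normalization}

Without normalization, one layer is enough to overfit. Let all vertices have feature $1$ and label $0$, and let them belong to one common hyperedge. Use the filter $HH^{\top}$, the weight $1$, the smooth activation $\sigma(t)=\sin^2(\pi t/2)$ and the square loss. The training outputs are $\sigma(n)$, and the test output is $\sigma(n+1)$. For every even $n$, the training error is $0$ and the test error is $1$.

With symmetric normalization, the factor $\sqrt{d_x}$ in the stability bound of Corollary \ref{cor:sym} cannot be removed. Take one vertex in $d$ singleton hyperedges with feature $1$. A linear layer with $Q_V=0$ and $Q_E=1$ has output $\sqrt d$. Deleting all incidences together with probability $\epsilon$ changes it by $\epsilon\sqrt d$ in expectation. With averaging filters, no such factor occurs.

\section{Conclusion}\label{sec:conclusion}

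We have proved stability and generalization bounds for multilayer HCoNs when the samples determine the hypergraph. With averaging filters and nonexpansive layers, sensitivity to random deletions grows like the square root of the depth. Up to logarithms, one hypergraph built from $n$ samples is then worth at least $n/\sqrt L$ independent samples, for every distribution and every training algorithm. With two vertex types, it may be worth no more.

Three questions remain open. 1) Theorem \ref{thm:lower} uses two vertex types. For one type, the stability bound is still sharp by Proposition \ref{prop:path}, but the generalization gap may depend more weakly on $L$. 2) Theorems \ref{thm:gen} and \ref{thm:lower} differ by logarithmic factors, and we do not know which of them are needed. 3) Theorem \ref{thm:stab} is independent of the width, whereas Theorem \ref{thm:gen} counts parameters or relative entropy. It would be useful to obtain the same dependence on depth with a complexity term that involves only norms of the weights.

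\end{document}
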